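\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Which memories can prevail: the capacity region of sparse attractor networks under random damage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memory network that loses synapses at random may forget some memories long before others. Kropff and Treves found, for one learning rule, that the most informative memories go first, and related this to category-specific semantic deficits. We determine which profiles of survival can be guaranteed by \emph{any} choice of weights. The memories belong to finitely many categories and depart sparsely from their prototypes. Given the category, neurons may be correlated inside modules of fixed size, and synapses join different modules. Thresholds may depend on the category and on the level of damage. A memory is retrieved if the dynamics started from it stays close to it at every step. In the limit of large size and then of sparse departures, we obtain the exact capacity region and a Hebbian rule that attains it. For uncorrelated features and silent prototypes the region is a Kraft inequality, $\sum_\mu h_i^\mu/C_\mu\le 1/2$ for each neuron $i$. Here $h_i^\mu$ is the entropy, in nats, of neuron $i$ in memory $\mu$, and $C_\mu$ is the connectivity down to which that memory survives. At fixed single-neuron entropies, correlations cannot raise the constant when there is one level of damage. With two levels they can bring it arbitrarily close to $1$, and it never exceeds $1$. The early loss of informative memories is not inevitable, but for homogeneous uncorrelated features it is the order that maximizes the expected number of survivors.
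\end{abstract}

\section{Introduction}

An attractor network holds its memories in the weights of its recurrent synapses \cite{Hopfield}, and loses them as those synapses are destroyed. The classical theory describes this loss by a single number, the storage capacity. For sparse random patterns the best possible weights hold half a nat, or $0.72$ bits, per synapse \cite{Gardner}, and a Hebbian rule approaches the same value \cite{TF}.

Patients do not lose their memories all at once. Some lose the concepts of living things while keeping those of artifacts \cite{WS}, and several authors have attributed such deficits to diffuse damage acting on categories with different feature statistics \cite{Devlin,Tyler}. Kropff and Treves \cite{KT,Kropff} made this idea quantitative. They introduced a Hebbian rule based on the \emph{popularity} of each neuron, the fraction of memories in which it is active. Their mean-field analysis assigns to each memory a minimal connectivity, which grows with an entropy of its neurons. They suggested that informative memories should be the weakest in any associative system that stores correlated patterns directly. To assess this suggestion one has to separate what is forced by the statistics of the memories from what is chosen by the learning rule.

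Earlier studies address parts of this question. Virasoro \cite{Virasoro} considered damage to a typical network storing categorized patterns. Wong and Bouten \cite{WB} optimized weights against random dilution by the methods of statistical mechanics, and Monasson \cite{Monasson} treated correlations between neurons. Giving memories unequal strengths in a Hebbian sum is also a classical device \cite{MNT}. On the rigorous side, Gardner's formula was proved in \cite{ST}. For linear memories with Gaussian keys, Barnfield et al.\ \cite{Barnfield} recently proved a sharp threshold with the same constant $1/2$, and Lee, Iman and Ahn \cite{Lee} studied how many associations can be kept above it. These rigorous results concern intact networks. In coding theory, messages whose parts must survive different amounts of erasure obey the inequality of priority encoding transmission \cite{PET}, which is the closest relative of our Kraft inequality. It assumes symbols of finite size and an unrestricted decoder, whereas synapses are real numbers read by a threshold unit.

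In summary, we replace the storage capacity by a capacity \emph{region}: the set of demands, of the form `so many memories of this category must survive so much damage', that one network can meet simultaneously. We compute it exactly for the sparse ensembles described below. The upper bound covers all real weights, including those of a rule that inspects the memories before deciding which ones to protect.

\subsection{The model}

The network has $N=bn$ binary neurons, arranged in $n$ modules of fixed size $b$. A neuron $i=(\ell,r)$ is specified by its module $\ell$ and its position $r$ within the module. It receives a synapse of real weight $J_{ij}$ from each of the $C=N-b$ neurons in other modules. There are no synapses inside a module, which extends the usual exclusion of self-connections.

There are finitely many categories. Category $k$ has a prototype $\pi_k\in\{0,1\}^b$ and a law $P_k$ on $\{0,1\}^b$, which depends on a sparseness parameter $a$ through
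\begin{equation}
P_k(x)=a\,\nu_k(x)+o(a),\qquad x\ne\pi_k,\quad a\to0 .
\end{equation}
A memory $\xi^\mu$ of this category consists of $n$ independent samples of $P_k$, one per module. Different memories are independent. A neuron \emph{departs} when its state differs from the prototype. At position $r$ this happens with probability $a_{kr}=a s_{kr}+o(a)$, and we assume that every rate $s_{kr}$ is positive. The numbers $\nu_k(x)\ge0$ are otherwise arbitrary. The model thus allows unequal popularities, features shared by a whole category, and features that tend to occur together.

Write $m_k$ and $\Sigma_k$ for the mean and covariance of $P_k$, so that $m_k$ lists the popularities within the category. A hat denotes subtraction of this mean in every module, as in $\hat\xi^\mu$.

Put $L=\ln(1/a)$. Category $k$ supplies $\lfloor\bar\alpha_kN/(aL)\rfloor$ memories, with $\bar\alpha_k>0$ fixed. Given the category, the entropy $h_i^\mu$ of one neuron in one memory is asymptotic to $s_{kr}aL$ nats. A set of $\alpha N/(aL)$ memories therefore loads that neuron with $\alpha s_{kr}$ nats per synapse. As in \cite{KT}, information is measured here by single-neuron entropies. We always let $n\to\infty$ first, and $a\to0$ afterwards.

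\subsection{Damage and retrieval}

At \emph{level} $\rho$, each synapse survives independently with probability $\rho$. Let $c_{ij}\in\{0,1\}$ record its survival. When a memory of category $k$ is tested, all neurons are updated in parallel by
\begin{equation}
F(\sigma)_i=\mathbf 1\Big[\frac1\rho\sum_jc_{ij}J_{ij}\sigma_j>U_i(k,\rho)\Big].
\end{equation}
The same weights serve for all categories and levels. Weights and thresholds may depend on the memories in any way, but not on the $c_{ij}$. Adjustable thresholds stand for regulation by inhibition; Section \ref{sec:rule} gives a case in which they are unnecessary.

A memory $\xi$ is \emph{$\varepsilon$-retrieved} at level $\rho$ if, with probability at least $1/2$ over the damage, all the iterates $F^t(\xi)$, $t\ge1$, lie within Hamming distance $\varepsilon aN$ of $\xi$.

A \emph{class} is a pair $g=(k,\rho_g)$ with $0<\rho_g<1$. A \emph{plan} assigns loads $\alpha_g>0$ to finitely many classes, with total at most $\bar\alpha_k$ in category $k$. It asks that $p_g=\lfloor\alpha_gN/(aL)\rfloor$ memories of category $k$ survive at level $\rho_g$. Categories absent from the plan are discarded. A network \emph{$\varepsilon$-realizes} the plan if there are disjoint sets $G_g$, each containing at least $(1-\varepsilon)p_g$ memories of the appropriate category, whose members are $\varepsilon$-retrieved at level $\rho_g$. The plan is \emph{feasible} if, for every $\varepsilon>0$,
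\[
\lim_{a\to0}\ \liminf_{n\to\infty}\ \Prob(\text{some network $\varepsilon$-realizes it})=1 .
\]

\section{Results}

\subsection{The capacity region}

Call a position \emph{shared} if it is active in some prototype, and \emph{distinctive} otherwise. We assume that there are $b_0\ge1$ distinctive positions. Let $S_k$ be the restriction of $\lim_{a\to0}\Sigma_k/a$ to these positions. Its diagonal entries are the rates $s_{kr}$. For a class $g=(k,\rho_g)$ define
\begin{equation}
S_g=S_k,\qquad I_{gr}=\alpha_gs_{kr},\qquad \tau_g=\frac{1-\rho_g}{\rho_g},\qquad R_g=S_g+\tau_g\diag S_g .
\end{equation}
The two terms of the positive definite matrix $R_g$ describe the two sources of noise: variation among memories, and damage. Given positive numbers $\lambda_g$, put
\begin{equation}
\Lambda=\sum_g\lambda_gR_g,\qquad T_g=\tr(S_g\Lambda^{-1}).
\end{equation}
The safety factor of the plan is
\begin{equation}\label{eq:gamma}
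\gamma=\min_{1\le r\le b}\gamma_r,\qquad
\gamma_r=\max_{\lambda>0}\ \min_g\ \frac{\lambda_gT_g}{2bI_{gr}} .
\end{equation}

\begin{theorem}\label{thm:main}
In the model above, a plan is feasible if and only if $\gamma\ge1$. More precisely:

(i) If $\gamma>1$, there are $c,\varepsilon_0>0$ such that the following holds for all small $a$. Fix disjoint sets $G_g$ of $p_g$ memory indices and use the Hebbian rule (\ref{eq:rule}) with the thresholds (\ref{eq:thr}). Let $\mu\in G_g$ and $\rho\in[\rho_g,1]$. For large $n$, with probability at least $1-a^c$ over memories and damage, the orbit of $\xi^\mu$ stays within distance $a^{1+c}N$ of $\xi^\mu$. So does, after $O(L)$ steps, every orbit that starts within distance $\varepsilon_0aN$.

(ii) If $\gamma<1$, there is $\varepsilon>0$ such that, for all small $a$, the probability that some network $\varepsilon$-realizes the plan tends to $0$ as $n\to\infty$. This remains true if only the first iterate is required to stay close.
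\end{theorem}

Parts (i) and (ii) are proved in \textit{Methods}. They imply the first sentence: when $\gamma\ge1$, apply (i) to slightly smaller loads, and use Markov's inequality to bound the fraction of memories that fail. Both parts use the same optimizer.

\begin{lemma}\label{lem:eq}
For each $r$ the maximum in (\ref{eq:gamma}) is attained at a vector $\lambda$ with
\begin{equation}\label{eq:eq}
\lambda_gT_g=2b\gamma_rI_{gr}\qquad\text{for all }g .
\end{equation}
\end{lemma}

\begin{proof}
The vector $(I_{gr}/T_g)_g$ is positive and continuous on the closed simplex of vectors $\lambda$. After normalization it has a fixed point $\lambda$, by Brouwer's theorem, at which all the ratios in (\ref{eq:gamma}) agree. These ratios are unchanged by scaling. Scale any other $\lambda'>0$ so that $\lambda'\ge\lambda$, with equality at some $g$. Then $\Lambda'\succeq\Lambda$, so the ratio for that $g$ is no larger at $\lambda'$ than at $\lambda$.
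\end{proof}

For a single class, let $\kappa_1,\dots,\kappa_{b_0}$ be the eigenvalues of the correlation matrix associated with $S_g$. The condition $\gamma\ge1$ reads
\begin{equation}\label{eq:single}
\max_rI_{gr}\le\frac1{2b}\sum_{j=1}^{b_0}\frac{\rho_g\kappa_j}{1-\rho_g+\rho_g\kappa_j}.
\end{equation}
For uncorrelated features the capacity falls in proportion to the connectivity. A large group of features that always occur together counts for at most one input, but loses little under moderate damage. Shared positions add no capacity at any level $\rho_g<1$.

\subsection{A rule that attains the region}\label{sec:rule}

Fix the position $r$ of the postsynaptic neuron and take $\lambda$ from Lemma \ref{lem:eq}. Let $B$ be $\Lambda^{-1}$, extended by zeros to the shared positions. The matrix
\begin{equation}
\Omega_{gg'}=\frac{2bI_{g'r}}{T_{g'}^2}\,\tr(R_g\Lambda^{-1}S_{g'}\Lambda^{-1})
\end{equation}
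will measure the noise that class $g'$ causes in class $g$. Its entries are positive, and
\[
\sum_g\lambda_g\Omega_{gg'}=\frac{2bI_{g'r}}{T_{g'}}=\frac{\lambda_{g'}}{\gamma_r}.
\]
By the Perron--Frobenius theorem there is a positive vector $y$ with $\Omega y=y/\gamma_r$. This passage from a left to a right eigenvector is borrowed from uplink--downlink duality in antenna design \cite{SB}.

The vector of weights from module $\ell$ to a neuron $i$ outside it is
\begin{equation}\label{eq:rule}
J_{i\ell}=\frac1{an}\sum_g\frac{\sqrt{y_g}}{T_g}\sum_{\mu\in G_g}\hat\xi_i^\mu\;B\hat\xi_\ell^\mu .
\end{equation}
As in \cite{KT}, activities are compared with popularities, here those of the category. In addition each class has its own strength, and presynaptic activity is filtered within its module. If all $S_k$ are diagonal then so is $B$, and each increment involves only the two neurons that the synapse joins.

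For category $k$ at level $\rho$, let $g^*$ be the class of that category with the largest level not exceeding $\rho$. We set
\begin{equation}\label{eq:thr}
U_i(k,\rho)=\eta\,\gamma^{-1/4}\sqrt{y_{g^*}},\qquad \eta=1-2\pi_{kr}.
\end{equation}
If the prototypes are linearly independent and each category has one class, these thresholds can be absorbed into the weights (Section \ref{sec:ach}). The region is then attained with all thresholds fixed at zero.

\subsection{A Kraft inequality for robustness}

Define the \emph{cost} of a plan at position $r$ as
\begin{equation}
\mathcal K_r=\sum_g\frac{I_{gr}}{\rho_g}.
\end{equation}
If $C_\mu=\rho_gC$ is the connectivity down to which memory $\mu$ must survive, the cost is the limit of $\sum_\mu h_i^\mu/C_\mu$.

\begin{theorem}\label{thm:kraft}
(a) If all $S_k$ are diagonal, a plan is feasible if and only if $\mathcal K_r\le b_0/(2b)$ for every $r$.

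(b) If all classes have the same level, every feasible plan has $\mathcal K_r\le b_0/(2b)$, whatever the correlations within modules.

(c) Every feasible plan has $\mathcal K_r<b_0/b\le1$. There are ensembles and feasible plans, with two categories and two levels, for which all the $\mathcal K_r$ are arbitrarily close to $1$.
\end{theorem}

\begin{proof}
Take $\lambda$ from Lemma \ref{lem:eq}, and put $X=\sum_g\lambda_gS_g$ and $Y=\sum_g\lambda_g\tau_gS_g$. Then $\Lambda=X+\diag Y$. Since $1/\rho_g=1+\tau_g$, Eq.~(\ref{eq:eq}) gives
\begin{equation}\label{eq:cost}
2b\gamma_r\mathcal K_r=\tr(X\Lambda^{-1})+\tr(Y\Lambda^{-1}).
\end{equation}
In (a) we have $\Lambda=X+Y$, so the right side equals $b_0$.

In (b) we have $Y=\tau X$. The right side is $\sum_j(1+\tau)\kappa_j/(\kappa_j+\tau)$, where the $\kappa_j$ are the eigenvalues of the correlation matrix associated with $X$. They have mean $1$, so concavity bounds the sum by $b_0$.

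In general the first trace in (\ref{eq:cost}) is less than $b_0$, because $\Lambda\succ X$. The second is at most $\tr(Y(\diag Y)^{-1})=b_0$. This is the bound in (c).

To approach it, let the module be a $q\times q$ grid and let both prototypes be silent. In category $1$, $\nu_1$ is uniform, with total mass $q$, on the states having one active neuron in each row. In category $2$, $\nu_2$ gives mass $1$ to each state consisting of one full row. All rates equal $1$. The matrix $S_1$ has entries $1$ on the diagonal, $0$ between distinct neurons of one row, and $1/q$ between different rows. It acts as the identity on the space of vectors with zero sum in every row, of dimension $q(q-1)$. It vanishes on the vectors that are constant in each row and have zero total sum. This second space has dimension $q-1$, and $S_2$ acts on it as multiplication by $q$.

Give the categories levels $\rho_1$ and $\rho_2$, and take $\lambda_1=1$ and $\lambda_2=\delta/\tau_2$. Choose loads $\alpha_g=\bar\alpha_g=\lambda_gT_g/(2q^2)$, so that $\gamma\ge1$. As $\rho_1\to1$ and $\rho_2\to0$, the matrix $\Lambda$ tends to $S_1+\delta\,\mathrm{Id}$. The two spaces above give
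\[
\lim\frac{\lambda_1T_1}{\rho_1}\ge\frac{q(q-1)}{1+\delta},\qquad
\lim\frac{\lambda_2T_2}{\rho_2}\ge q(q-1).
\]
For large $q$ and small $\delta$, each category contributes nearly $1/2$ to the cost.
\end{proof}

In this example the robust category is stored in large weights that cancel on the inputs of the fragile one. Each category then has nearly the largest load it could have if stored alone. The gain is in the number of memories at given popularities. It is not a claim about their joint entropy, which correlations reduce.

\subsection{When uninformative memories prevail}

Suppose now that the prototypes are silent and $S_k=s_k\,\mathrm{Id}$. Categories then differ only in the information per memory, which is proportional to $s_k$.

\begin{corollary}\label{cor:order}
(a) Let $s_1>s_2$ and $\rho_1<\rho_2$. Any plan of cost $1/2$ with the two classes $(1,\rho_1)$ and $(2,\rho_2)$ is feasible. For each $\delta>0$ and all small enough $\varepsilon$ and $a$, with probability tending to $1$, every network that $\varepsilon$-realizes it $\varepsilon$-retrieves fewer than $\delta p_2$ memories of category $2$ at level $\rho_1$.

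(b) Let the level be random, with positive probability on each point of a finite subset of $(0,1)$. Among feasible plans on these levels, take one that maximizes the expected surviving load $\sum_g\alpha_g\Prob(\rho\ge\rho_g)$. If it protects some memories of a category down to a given level, it protects all memories of every less informative category at least that far.
\end{corollary}

\begin{proof}
In (a), feasibility is Theorem \ref{thm:kraft}(a). Moving a fraction $\delta$ of the second class to level $\rho_1$ raises the cost above $1/2$, and Theorem \ref{thm:main}(ii) applies to the new plan.

For (b), assign $1/\rho=0$ to memories that are not stored. Suppose that $s_k<s_{k'}$, that category $k'$ has some load at level $\rho$, and that category $k$ has some at $\rho'>\rho$. Exchange a small equal amount of the two. The objective is unchanged, and the cost falls in proportion to $(s_{k'}-s_k)(1/\rho-1/\rho')>0$. The saving lets us return part of the demoted load to level $\rho$, which strictly increases the objective.
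\end{proof}

Part (a) describes networks in which the informative category survives while the uninformative one is lost. Part (b) shows that the order found by Kropff and Treves is nevertheless the optimal one when all memories are valued equally.

\subsection{The price of graceful degradation}

By Theorem \ref{thm:kraft}(b), the largest load that can survive at a known level $\rho$ is $\rho/2$. If the level is not known in advance, we may ask for a fixed fraction of this optimum at every level.

\begin{corollary}
Let $\rho_1<\dots<\rho_Q$ be the levels of a feasible plan, and put $W=1+\sum_{j<Q}(1-\rho_j/\rho_{j+1})$. Suppose that, for some $r$, the surviving loads $I(\rho_j)=\sum_{g:\rho_g\le\rho_j}I_{gr}$ satisfy $I(\rho_j)\ge\varphi\rho_j/2$ for all $j$. Then $\varphi<2/W$. If all $S_k$ are diagonal then $\varphi\le1/W$, and equality is attained by one sufficiently large category with a silent prototype and equal rates.
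\end{corollary}

\begin{proof}
Summation by parts, with $1/\rho_{Q+1}=0$, gives $\mathcal K_r=\sum_jI(\rho_j)(1/\rho_j-1/\rho_{j+1})\ge\varphi W/2$. Equality holds when $I(\rho_j)=\varphi\rho_j/2$ for all $j$. Apply Theorem \ref{thm:kraft}.
\end{proof}

For closely spaced levels $W$ approaches $1+\ln(\rho_Q/\rho_1)$. Gradual forgetting over a wide range of damage therefore costs a logarithmic factor in capacity, under every learning rule.

\section{Discussion}

In this model the statistics of the memories fix the cost of robustness, and learning decides how to distribute it. For uncorrelated features a memory costs its entropy divided by its critical connectivity, and any allocation within the budget can be realized. The direction of a category-specific deficit thus cannot be deduced from feature statistics alone. It requires an assumption about learning, such as the rule of \cite{KT} or the optimality in Corollary \ref{cor:order}(b). The constraint $\gamma\ge1$ requires no such assumption. It can be applied to any network by assigning each memory to the lowest tested level at which it is retrieved.

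Kropff and Treves also asked whether there is any benefit in leaving representations correlated. At fixed popularities, Theorem \ref{thm:kraft} shows that correlations within modules bring no extra capacity when all memories need the same protection. When a robust set of memories must coexist with a fragile one, they can bring a factor approaching two, and no more.

The results have definite limits. They give the leading order as $a\to0$, and convergence may be slow. Departure probabilities are all of order $a$, which excludes power laws spanning an unbounded range of scales. Correlations beyond those due to the category are confined to modules, updates are parallel, and weights have no sign constraint. Finally, the upper bound uses the first step from the exact memory. It does not exclude orbits that leave the neighbourhood of a memory and later return, nor nearby fixed points reached only from other cues.

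\section{Methods}

The constants in $O(\cdot)$, and those called $K$, depend only on the ensemble and the plan, unless a subscript $a$ is shown. The symbol $o(1)$ refers to $n\to\infty$ at fixed $a$, and $o_a(1)$ refers to $a\to0$.

\subsection{Retrieval with the Hebbian rule}\label{sec:ach}

We prove Theorem \ref{thm:main}(i). Write $\tilde J_{ij}=c_{ij}J_{ij}/\rho$.

\subsubsection{Signal and noise}

Let $\mu\in G_g$ have category $k$, let $\rho\ge\rho_g$, and let $i$ have position $r$. By the law of large numbers, the term $\mu$ of (\ref{eq:rule}) contributes to the field $(\tilde J\xi^\mu)_i$, in the limit $n\to\infty$,
\[
\hat\xi_i^\mu\,\frac{\sqrt{y_g}}{aT_g}\tr(B\Sigma_k)=(\xi_i^\mu-\pi_{kr})\sqrt{y_g}+o_a(1).
\]
Condition on the activity of $i$ in all memories. The remaining terms form a sum over modules of independent centred variables with fourth moments $O_a(n^{-2})$, so they are asymptotically Gaussian. On the distinctive positions, the damaged input $(c_{ij}\xi_j^\mu/\rho)$ from one module has second-moment matrix
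\[
a\Big(S_k+\frac{1-\rho}{\rho}\diag S_k+o_a(1)\Big)\preceq a\big(R_{g^*}+o_a(1)\big).
\]
Also $N^{-1}\sum_{\mu'\in G_{g'}}(\hat\xi_i^{\mu'})^2$ tends to $(I_{g'r}+o_a(1))/L$. The limiting variance is therefore at most
\[
\frac bL\Big(\sum_{g'}I_{g'r}\frac{y_{g'}}{T_{g'}^2}\tr(R_{g^*}\Lambda^{-1}S_{g'}\Lambda^{-1})+o_a(1)\Big)
=\frac{(\Omega y)_{g^*}+o_a(1)}{2L}\le\frac{y_{g^*}+o_a(1)}{2\gamma L}.
\]
Moreover $y_g\ge y_{g^*}$, because $R_g\succeq R_{g^*}$ and $y=\gamma_r\Omega y$.

Since $\gamma>1$, we can choose $\delta>0$, independent of $a$, so that all the thresholds (\ref{eq:thr}) satisfy
\[
\sqrt{y_{g^*}/\gamma}+3\delta<|U_i|<\sqrt{y_{g^*}}-3\delta .
\]
Call $i$ \emph{unsafe} unless its field lies on the correct side of the threshold by at least $2\delta$. The Gaussian tail bound gives a constant $c\in(0,1)$ with the following property. A neuron that does not depart is unsafe with limiting probability at most $a^{1+3c}$, and one that departs is unsafe with limiting probability at most $a^{3c}$. Departures have probability $O(a)$. By Markov's inequality, for small $a$ and large $n$,
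\begin{equation}\label{eq:unsafe}
\Prob\big(\text{more than }a^{1+c}N/8\text{ neurons are unsafe}\big)\le a^c/2 .
\end{equation}

\subsubsection{Errors contract}

\begin{lemma}\label{lem:pert}
There are constants $K_0,\varepsilon_1>0$ with the following property. Fix a small $a$ and $\varepsilon\in[a,\varepsilon_1]$, and put $d=\varepsilon aN$. With probability $1-o(1)$, all vectors $e,e'\in\{0,\pm1\}^N$ with at most $d$ nonzero entries satisfy $e'\cdot\tilde Je\le K_0\sqrt\varepsilon\,d$.
\end{lemma}

\begin{proof}
Fix $e,e'$ and the damage. Then $e'\cdot\tilde Je=(an)^{-1}\sum_\mu Q_\mu$, where the $Q_\mu$ are independent and have the form
\[
Q=\sum_{\ell\ne\ell'}\hat x_\ell^{\,T}A_{\ell\ell'}\hat x_{\ell'} .
\]
The coefficients are $O(1)$ and involve at most $2d$ modules. We have $\E Q=0$. In a nonzero term of $\E Q^4$ every module occurs at least twice, so at most four modules occur, and each contributes a factor $O(a)$. Since $ad\ge1$ for large $n$, $\E Q^4=O((ad)^4)$.

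For $z\in\R^b$,
\[
\ln\E e^{z\cdot\hat x_\ell}\le\min\big(Ka\|z\|^2e^{\sqrt b\|z\|},\ \sqrt b\|z\|\big)\le K'\|z\|^2/L,
\]
where the first bound is used for $\|z\|\le L/(2\sqrt b)$ and the second otherwise. We now follow the proof of the Hanson--Wright inequality in \cite{RV}. Split the modules at random into two sets. Then $Q$ is the average over splittings of $4X^TAX'$, with $X,X'$ independent and $\|A\|_F=O(d)$. For a standard Gaussian vector $\mathbf g$, two applications of the last inequality give
\[
\E e^{\theta X^TAX'}\le\E e^{K'\theta^2\|A^TX\|^2/L}
=\E e^{\theta\sqrt{2K'/L}\,X^TA\mathbf g}\le\E e^{2K'^2\theta^2\|A\mathbf g\|^2/L^2}.
\]
This is at most $2$ if $|\theta|d/L$ is below a small constant. By Jensen's inequality, $\E e^{2|\theta Q|}\le4$ after reducing that constant. In this range Cauchy--Schwarz gives
\[
\E e^{\theta Q}\le1+\theta^2\,\E\big[Q^2e^{|\theta Q|}\big]\le\exp(K\theta^2a^2d^2).
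\]
Take $\theta=\sqrt\varepsilon L/d$. There are $O(N/(aL))$ memories, so $\E\exp(\theta\sum_\mu Q_\mu)\le e^{O(dL)}$. The asserted bound therefore fails with probability at most $\exp(O(dL)-K_0dL/b)$. As $N/d\le a^{-2}$, there are $e^{O(dL)}$ pairs $e,e'$. A large $K_0$ completes the proof.
\end{proof}

Choose $\varepsilon_0\le\varepsilon_1$ with $K_0\sqrt{\varepsilon_0}<\delta/4$. Apply the lemma to $\varepsilon_0,\varepsilon_0/2,\dots$, down to the first value below $a^c$. For each corresponding $d$, changing at most $d$ neurons of $\xi^\mu$ moves at most $d/4$ fields by $\delta$ or more. Otherwise the signs of $\lceil d/4\rceil$ such movements would supply a forbidden $e'$. Outside the event in (\ref{eq:unsafe}), the next state thus has at most $d/4+a^{1+c}N/8\le d/2$ errors. So $F$ maps each of these balls into the ball of half its radius, which proves (i).

Suppose finally that the prototypes are linearly independent and each category has one class. For small $a$ there is a bounded $z\in\R^b$, depending on $r$, with $z\cdot m_k=-U_i(k,\rho_g)$ for every class $g=(k,\rho_g)$. Add $z/n$ to each $J_{i\ell}$. In the limit this subtracts the threshold from the field of a memory. It alters the effect of $d$ errors by $O(d/n)=O(a)<\delta$. The same proof then works with zero thresholds.

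\subsection{The fields produced by arbitrary weights}

The rest of \textit{Methods} proves Theorem \ref{thm:main}(ii). The idea is that a neuron avoids false departures only if its threshold is about $\sqrt{2L}$ standard deviations from its typical field. A Bessel inequality limits the number of memories that can reach so far. There are two obstacles. Fields need not be Gaussian. Also, many neurons could make their errors on the same few memories, which the network is free to abandon. We deal with both by separating the largest weights of each neuron and the directions common to many neurons. The first step is the critical-index method of \cite{Servedio}, and the second is a spectral regularity argument in the spirit of \cite{FK}.

Only finitely many field values occur. By slightly raising the thresholds and then perturbing the weights, we may assume that there are no ties and that all permitted weights are nonzero, without changing any response.

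View $u\in\R^N$ as an $n\times b$ matrix with rows $u_\ell$. For a $b\times b$ matrix $D$ write $\langle u,Du\rangle=\sum_\ell u_\ell^TDu_\ell$. Let $D_k=\diag(m_k)$ and $M=\lfloor\ln\ln n\rfloor$.

We shall choose a subspace $V\subset\R^N$ of dimension at most $bn^{1/4}$. For each neuron we shall choose a \emph{head} $H_i$ of at most $M^3$ modules other than its own. Let $u_i$ be its weight vector with the head set to zero, and rescale its weights and thresholds so that $\|u_i\|=1$. We shall split $u_i=w_i+v_i$ with $w_i\in V$.

Fix a class $g=(k,\rho_g)$, and let $\eta=\pm1$ be the sign in (\ref{eq:thr}) for neuron $i$. On input $x$, this neuron departs exactly when
\begin{equation}\label{eq:split}
A_{ig}+\eta\,(v_i\cdot\hat x+Z_{ig})>0,
\end{equation}
where, with $m_k$ repeated in every module,
\[
A_{ig}=\eta\Big(\frac1{\rho_g}\sum_{j\text{ in }H_i}c_{ij}J_{ij}x_j+u_i\cdot m_k+w_i\cdot\hat x-U_i\Big),\qquad
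Z_{ig}=\sum_j\Big(\frac{c_{ij}}{\rho_g}-1\Big)u_{ij}x_j .
\]
Let $q_{ig}(x)$ be the probability of (\ref{eq:split}) over the damage. With $\Phi$ the normal distribution function, define
\[
\Delta_{ig}^2=\langle v_i,\Sigma_kv_i\rangle+\tau_g\langle u_i,D_ku_i\rangle,\qquad
\tilde q_{ig}(x)=\E_{\rm dam}\Phi(A_{ig}/\Delta_{ig}).
\]
At fixed $a$ the second term of $\Delta_{ig}^2$ is bounded away from zero.

\begin{lemma}\label{lem:dec}
Fix a small $a$. The choices can be made so that, uniformly over weights and thresholds:

(a) $\langle v_i,Dv_i\rangle\le\langle u_i,Du_i\rangle$ for every $i$ and every $D\succeq0$;

(b) for all but $o(N)$ neurons, the row of $v_i$ in the module of $i$ has norm $o(1)$;

(c) for each class, and a fresh sample $x$ from its category, $\E\big|N^{-1}\sum_i(q_{ig}(x)-\tilde q_{ig}(x))\big|=o(1)$.
\end{lemma}

\begin{proof}
It suffices to treat an arbitrary deterministic sequence of networks. For a given neuron, order the norms of its weights from the different modules as $z_1\ge z_2\ge\cdots$, and put $\bar z_j^2=\sum_{j'\ge j}z_{j'}^2$. If $z_j^2\le\bar z_j^2/M$ for some $j\le M^3+1$, take the first $j-1$ modules as the head and call the neuron \emph{regular}. All rows of $u_i$ then have norm at most $M^{-1/2}$. Otherwise take the first $M^3$ modules and call the neuron \emph{steep}. We omit the index $g$ below.

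\emph{Steep neurons.} Set $w_i=0$, so that (a) and (b) hold. Within the head, $\bar z_{j+1}^2\le(1-1/M)\bar z_j^2$. Select the weight of largest magnitude in each of the modules of ranks $1,1+M^2,\dots,1+(M-1)M^2$. Each exceeds the next in magnitude by a factor of at least $e^{M/2}/\sqrt{bM}$, and the last exceeds $\|u_i\|=1$ by that factor. For large $n$, their subset sums are therefore more than $2M$ apart.

The number of selected synapses with $x_j=1$ tends to infinity in probability. Given $x$ and the damage to all other synapses, at most one pattern of damage to these synapses gives $|A_i|\le M$. Hence $|A_i|\to\infty$ in probability. The rest of (\ref{eq:split}) is centred, with variance $\Delta_i^2=O(1)$. Thus $q_i$ and $\tilde q_i$ both differ from $\Prob_{\rm dam}(A_i>0)$ by $o(1)$ in mean.

\emph{The common subspace.} The $n\times n$ matrix $N^{-1}\sum_{i\text{ regular}}u_iu_i^T$ has trace at most $1$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be its eigenvalues. Comparison with the harmonic series gives $d\in[n^{1/5},n^{1/4}]$ with $d\kappa_d=O(1/\ln n)$. Let $\Pi$ project on the first $d$ eigenvectors. Set $V=\{\Pi u:u\in\R^{n\times b}\}$, and $w_i=\Pi u_i$ for regular $i$. Orthogonality gives (a), as well as $v_i^Tw_{i'}=0$ for all regular $i,i'$. Moreover
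\begin{equation}\label{eq:res}
\frac1N\sum_{i\text{ regular}}\|v_i^Tz\|^2\le\kappa_d\|z\|^2\qquad(z\in\R^n).
\end{equation}

At most $d\sqrt{\ln n}$ modules have $\Pi_{\ell\ell}>1/\sqrt{\ln n}$. By (\ref{eq:res}), the squared norm of $v_i$ on these modules averages $o(1)$. On every other module, the row of $w_i$ has norm at most $(\ln n)^{-1/4}$. For all but $o(N)$ regular neurons, all rows of $v_i$ and $w_i$ are therefore uniformly $o(1)$, which gives (b). For these neurons $v_i$ also has norm $o(1)$ on $H_i$, because $v_i=-w_i$ there and $M^3/\sqrt{\ln n}\to0$.

Apply (\ref{eq:res}) next to the coordinate vectors of $H_{i'}$ and to the columns of $v_{i'}$. For all but $o(N^2)$ regular pairs, both neurons have the properties just listed, and
\begin{equation}\label{eq:pair}
v_i^Tv_{i'}=o(1),\qquad v_i\text{ has norm }o(1)\text{ on }H_i\cup H_{i'} .
\end{equation}

\emph{Decorrelation.} For a regular neuron put $Y_i=\eta\,v_i\cdot\hat x$ and $\zeta_i^2=\tau_g\langle u_i,D_ku_i\rangle$. Given $x$, the variance of $Z_i$ is $\tau_g\sum_ju_{ij}^2x_j$. This quantity has mean $\zeta_i^2$ and variance $O(1/M)$. By the Berry--Esseen theorem, $q_i-\tilde q_i$ differs by $o(1)$ in mean from $\E_{\rm dam}\psi_i$, where
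\[
\psi_i=\Phi\big((A_i+Y_i)/\zeta_i\big)-\Phi(A_i/\Delta_i).
\]
Take a pair as in (\ref{eq:pair}). Condition on the damage and on $x$ in $H_i\cup H_{i'}$. The vector $(A_i,A_{i'},Y_{i'},Y_i)$ is then a constant plus a sum of independent centred terms, uniformly $o(1)$ and of bounded total variance. The constant part of $Y_i$ is $o(1)$ in probability. Its variance is $\langle v_i,\Sigma_kv_i\rangle+o(1)$, and its covariances with the other three coordinates are $o(1)$.

At fixed $a$, the product $\psi_i\psi_{i'}$ has bounded derivatives up to third order in these four coordinates. By Lindeberg replacement we may, with error $o(1)$, take the vector to be Gaussian, with $Y_i$ centred, of variance $\Delta_i^2-\zeta_i^2$, and independent of the rest. Averaging $\psi_i$ over such a $Y_i$ gives exactly zero. Hence $\E\psi_i\psi_{i'}=o(1)$. Summing over pairs shows that $N^{-1}\sum_{i\text{ regular}}\psi_i$ tends to zero in mean square, which proves (c).
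\end{proof}

\subsection{Typical sets of memories}

We use three standard results.
\begin{itemize}
\item Intersections of $m\ge2$ half-spaces in $\R^N$ have VC dimension $O(Nm\ln m)$ \cite{BEHW}. For a class of VC dimension $v$ and $p$ independent samples, the largest difference between frequency and probability has mean $O(\sqrt{v/p})$ \cite[Section 8.3]{Vershynin}.
\item A family of $P$ real polynomials of degree at most two in $v\le P$ variables has at most $(KP/v)^v$ sign patterns, with $K$ absolute \cite{Warren,PR}.
\item Consider an $n'\times n$ matrix with $n'\le\theta n$, whose entries are independent, centred, uniformly bounded and of variance $1$. For fixed $\theta,\delta>0$, its norm exceeds $(1+\sqrt\theta+\delta)\sqrt n$ with probability decaying faster than any power of $n$ \cite[Theorem 5.9]{BS}.
\end{itemize}

Let $\chi_i^\mu$ indicate that neuron $i$ departs in memory $\mu$, and let $\mathcal P_{ik}$ be the set of memories of category $k$ with $\chi_i^\mu=1$. Fix $r$ with $\gamma_r<1$, take its vector $\lambda$ from Lemma \ref{lem:eq}, and define
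\[
\tilde\Lambda=\sum_{g=(k,\rho_g)}\lambda_g(\Sigma_k+\tau_gD_k),\qquad
\tilde T_k=\tr(\Sigma_k\tilde\Lambda^{-1}),\qquad m_*=\Big\lfloor\frac1{aL^3}\Big\rfloor .
\]
As $a\to0$, the distinctive block of $\tilde\Lambda/a$ tends to $\Lambda$. Its diagonal entries at shared positions diverge, and all its other entries stay bounded. Its inverse therefore tends to $\Lambda^{-1}$ extended by zeros, so
\begin{equation}\label{eq:limit}
\tilde T_k=T_g+o_a(1)\qquad\text{for }g=(k,\rho_g).
\end{equation}

\begin{lemma}\label{lem:typ}
For small $a$, with probability $1-o(1)$, the following statements hold for all categories.

(a) Every memory has $O(aN)$ departures. For every $i$, $|\mathcal P_{ik}|=O(N/L)$. For every $j$ outside the module of $i$, $\sum_{\mu\in\mathcal P_{ik}}\xi_j^\mu$ is at most $O(N/L)$ times the popularity of $j$ in category $k$.

(b) For every intersection of $m_*+1$ half-spaces, its frequency among the memories of category $k$ is within $O(L^{-1/2})$ of its probability.

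(c) Let $G$ be any set of memories of category $k$. Let $V$ and the heads $H_i$ be arbitrary, subject to the restrictions above. Let each $\beta_i$ be an average of indicators of half-spaces whose normals are sums of a vector in $V$ and a vector supported in $H_i$; the constant $1$ is allowed. Then all but $n^{0.9}$ neurons $i=(\ell,r')$ satisfy
\[
\Big|\sum_{\mu\in G}(\chi_i^\mu-a_{kr'})\,\beta_i(\xi^\mu)\Big|\le n^{0.9}.
\]

(d) For every $i$ and every $v\in\R^N$ vanishing on the module of $i$,
\[
\sum_k\frac1{\tilde T_k}\sum_{\mu\in\mathcal P_{ik}}(v\cdot\hat\xi^\mu)^2\le(1+o_a(1))\,n\,\langle v,\tilde\Lambda v\rangle .
\]
\end{lemma}

\begin{proof}
Part (a) follows from Chernoff's bound, since the counts are binomial with means of order $n$ at fixed $a$. In (b) the VC dimension is $O(N/(aL^2))$ and the sample size is of order $N/(aL)$. The bounded-differences inequality turns the bound on the mean into a bound with probability $1-o(1)$.

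In (c) it suffices to treat indicators, because an average violates the inequality only if one of its terms does. Fix a set $\mathcal N$ of $\lfloor\sqrt n\rfloor$ neurons in distinct modules, and condition on all activity outside these modules. Consider all arrays
\[
\big(\pm_i\,\mathbf 1[\mu\in G]\,\beta_i(\xi^\mu)\big)_{i\in\mathcal N,\ \mu},
\]
with one sign per neuron, that can arise when the heads of these neurons avoid the modules of $\mathcal N$. Regard the coordinates of the projections of the memories on $V$, together with the coefficients of the half-spaces, as free real variables. There are $O_a(n^{5/4})$ of them. Each $\beta_i(\xi^\mu)$ is given by the sign of a quadratic polynomial in these variables, with coefficients fixed by the conditioning. The arrays thus belong to a fixed family of size $\exp O_a(n^{5/4}\ln n)$, including the choices of $G$ and of the signs.

The variables $\chi_i^\mu$ with $i\in\mathcal N$ are still independent. By Hoeffding's inequality, the inner product of one array with $(\chi_i^\mu-\E\chi_i^\mu)$ exceeds $|\mathcal N|n^{0.9}$ with probability at most $\exp(-c_an^{1.3})$, for some $c_a>0$. A union bound excludes this for all arrays and all $\mathcal N$.

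Suppose now that more than $n^{0.9}$ neurons violate (c). Join two of them if they share a module or if one lies in the head of the other. This graph has average degree $O(M^3)$, so it has an independent set of size $\lfloor\sqrt n\rfloor$. With suitable signs, that set gives one of the arrays just excluded.

For (d), condition on the module of $i$. Form a matrix $X$ with one row for each $\mu\in\bigcup_k\mathcal P_{ik}$, whose block in any other module $\ell$ is $\tilde T_k^{-1/2}\tilde\Lambda^{-1/2}\hat\xi_\ell^\mu$. Group its columns by position into $X_1,\dots,X_b$. Each $X_j$ has independent centred entries, bounded at fixed $a$, with a variance that is constant along each row. Thus $X_j=E_j^{1/2}X'_j$, where $E_j$ is diagonal and $X'_j$ has independent entries of variance $1$. Rows of variance zero can be filled with independent signs. The definition of $\tilde T_k$ gives $\sum_jE_j=\mathrm{Id}$, and hence
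\[
XX^T=\sum_jX_jX_j^T\preceq\max_j\|X'_j\|^2\,\mathrm{Id}.
\]
There are $O(n/L)$ rows. The norm bound quoted above gives $\|X\|^2\le(1+o_a(1))n$ for all $i$ simultaneously. Apply this to the vector with rows $\tilde\Lambda^{1/2}v_\ell$.
\end{proof}

\subsection{No network exceeds the region}

Assume the conclusions of Lemma \ref{lem:typ}. Suppose that a network $\varepsilon$-realizes the plan, at least in the first step, with sets $G_g$ of sizes between $(1-\varepsilon)p_g$ and $p_g$. Decompose its weights by Lemma \ref{lem:dec}.

Given the input, different neurons respond independently over the damage. The number of errors therefore has variance at most $N/4$, and for $\mu\in G_g$ Chebyshev's inequality gives
\begin{equation}\label{eq:err}
\sum_i|q_{ig}(\xi^\mu)-\chi_i^\mu|\le\varepsilon aN+\sqrt N\le2\varepsilon aN .
\end{equation}
Define $t$ by $\Phi(-t)=aL^4$, so that $t^2=(2+o_a(1))L$, and put
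\[
\beta_{ig}(x)=\Prob_{\rm dam}(A_{ig}\ge-t\Delta_{ig}).
\]
This is the probability that the head and the common directions bring the neuron within $t$ standard deviations of departing. Clearly $\tilde q_{ig}\ge aL^4\beta_{ig}$.

\subsubsection{Heads and common directions explain few departures}

Let $\bar q$ and $\bar\beta$ be the averages of $q_{ig}$ and $\beta_{ig}$ over $i$, and let $f=(1-\bar q)^{m_*}$. Since $f\bar q\le1/m_*$, Lemma \ref{lem:dec}(c) gives, for a fresh sample,
\[
\E[f\bar\beta]\le\frac{1/m_*+o(1)}{aL^4}=O(1/L).
\]
Both $1-\bar q$ and $\bar\beta$ are averages of indicators of half-spaces. So $f\bar\beta$ is an average of indicators of intersections of $m_*+1$ half-spaces. By Lemma \ref{lem:typ}(b), its mean over the memories of the category is $O(L^{-1/2})$.

On $G_g$ we have $\bar q=O(a)$, by (\ref{eq:err}) and Lemma \ref{lem:typ}(a), and hence $f\ge1/2$. It follows that $\sum_{\mu\in G_g}\bar\beta(\xi^\mu)=O(p_gL^{-1/2})$. Lemma \ref{lem:typ}(c) transfers this bound to the memories in which each neuron departs. Together with (\ref{eq:err}), it gives
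\begin{equation}\label{eq:few}
\frac1N\sum_i\sum_{\mu\in G_g}\chi_i^\mu\big[\beta_{ig}(\xi^\mu)+1-q_{ig}(\xi^\mu)\big]=O\big(\varepsilon+L^{-1/2}\big)\frac NL .
\end{equation}

Apply Markov's inequality to (\ref{eq:few}), and Lemma \ref{lem:typ}(c) with $\beta_i=1$. We find one neuron $i$ at position $r$ that satisfies Lemma \ref{lem:dec}(b) and for which all the sets
\[
\mathcal W_g=\{\mu\in G_g:\ \chi_i^\mu=1,\ q_{ig}(\xi^\mu)\ge3/4,\ \beta_{ig}(\xi^\mu)\le1/4\}
\]
are large:
\begin{equation}\label{eq:W}
|\mathcal W_g|\ge(1-O(\varepsilon)-o_a(1))\,I_{gr}N/L .
\end{equation}

\subsubsection{The remaining weights cannot supply the signal}

Let $\mu\in\mathcal W_g$. With probability at least $1/2$ the neuron departs although $A_{ig}<-t\Delta_{ig}$. With probability at least $3/4$, $|Z_{ig}|$ is at most twice its standard deviation. These events intersect, so (\ref{eq:split}) gives
\[
|v_i\cdot\hat\xi^\mu|\ge t\Delta_{ig}-2\Big(\tau_g\sum_ju_{ij}^2\xi_j^\mu\Big)^{1/2}.
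\]
By Lemma \ref{lem:typ}(a), the squares of the subtracted terms have sum $O(N/L)\Delta_{ig}^2$ over $\mathcal W_g$. Let $v$ be $v_i$ with the row in the module of $i$ set to zero. By Lemma \ref{lem:dec}(b), this changes each inner product by $o(1)$, which is negligible against $\Delta_{ig}$. The triangle inequality in $\ell^2$ and (\ref{eq:W}) now give
\begin{equation}\label{eq:need}
\sum_{\mu\in\mathcal W_g}(v\cdot\hat\xi^\mu)^2\ge(1-O(\varepsilon)-o_a(1))\,2bn\,I_{gr}\,\Delta_{ig}^2 .
\end{equation}

On the other hand, Lemma \ref{lem:dec}(a) gives $\langle v,\tilde\Lambda v\rangle\le\sum_g\lambda_g\Delta_{ig}^2$. The sets $\mathcal W_g$ are disjoint. Inserting (\ref{eq:need}) and (\ref{eq:limit}) into Lemma \ref{lem:typ}(d), we obtain
\[
(1-O(\varepsilon)-o_a(1))\sum_g\frac{2bI_{gr}}{T_g}\,\Delta_{ig}^2\le\sum_g\lambda_g\Delta_{ig}^2 .
\]
By (\ref{eq:eq}), $2bI_{gr}/T_g=\lambda_g/\gamma_r$. Since the sum on the right is positive, $\gamma_r\ge1-O(\varepsilon)-o_a(1)$. For small $\varepsilon$ and $a$ this contradicts $\gamma_r<1$, and Theorem \ref{thm:main}(ii) follows. \qed

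\begin{thebibliography}{99}\small
\bibitem{PET} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby and M.~Sudan (1996). Priority encoding transmission. \emph{IEEE Trans. Inform. Theory} 42.
\bibitem{BS} Z.~Bai and J.~W. Silverstein (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\bibitem{Barnfield} N.~Barnfield, J.~Kim, E.~Nichani, J.~D. Lee and Y.~M. Lu (2026). Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36.
\bibitem{Devlin} J.~T. Devlin, L.~M. Gonnerman, E.~S. Andersen and M.~S. Seidenberg (1998). Category-specific semantic deficits in focal and widespread brain damage: a computational account. \emph{J. Cogn. Neurosci.} 10.
\bibitem{FK} A.~Frieze and R.~Kannan (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19.
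\bibitem{Gardner} E.~Gardner (1988). The space of interactions in neural network models. \emph{J. Phys. A} 21.
\bibitem{Hopfield} J.~J. Hopfield (1982). Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA} 79.
\bibitem{Kropff} E.~Kropff (2007). Full solution for the storage of correlated memories in an autoassociative memory. arXiv:0707.3066.
\bibitem{KT} E.~Kropff and A.~Treves (2007). Uninformative memories will prevail: the storage of correlated representations and its consequences. arXiv:0707.0565.
\bibitem{Lee} H.~Lee, A.~P. Iman and C.~W. Ahn (2026). Above the critical load: maximizing factual recall in a saturated linear associative memory. arXiv:2612.00075.
\bibitem{MNT} M.~M\'ezard, J.-P. Nadal and G.~Toulouse (1986). Solvable models of working memories. \emph{J. Physique} 47.
\bibitem{Monasson} R.~Monasson (1992). Properties of neural networks storing spatially correlated patterns. \emph{J. Phys. A} 25.
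\bibitem{PR} R.~Pollack and M.-F. Roy (1993). On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris} 316.
\bibitem{RV} M.~Rudelson and R.~Vershynin (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18.
\bibitem{SB} M.~Schubert and H.~Boche (2004). Solution of the multiuser downlink beamforming problem with individual SINR constraints. \emph{IEEE Trans. Veh. Technol.} 53.
\bibitem{Servedio} R.~A. Servedio (2007). Every linear threshold function has a low-weight approximator. \emph{Comput. Complexity} 16.
\bibitem{ST} M.~Shcherbina and B.~Tirozzi (2003). Rigorous solution of the Gardner problem. \emph{Commun. Math. Phys.} 234.
\bibitem{TF} M.~V. Tsodyks and M.~V. Feigel'man (1988). The enhanced storage capacity in neural networks with low activity level. \emph{Europhys. Lett.} 6.
\bibitem{Tyler} L.~K. Tyler, H.~E. Moss, M.~R. Durrant-Peatfield and J.~P. Levy (2000). Conceptual structure and the structure of concepts: a distributed account of category-specific deficits. \emph{Brain Lang.} 75.
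\bibitem{Vershynin} R.~Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem{Virasoro} M.~A. Virasoro (1988). The effect of synapses destruction on categorization by neural networks. \emph{Europhys. Lett.} 7.
\bibitem{Warren} H.~E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.
\bibitem{WS} E.~K. Warrington and T.~Shallice (1984). Category specific semantic impairments. \emph{Brain} 107.
\bibitem{WB} K.~Y.~M. Wong and M.~Bouten (1991). Robustness against random dilution in attractor neural networks. \emph{Europhys. Lett.} 16.
\end{thebibliography}

\end{document}
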